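# Square-Root KL Trust Regions and Isoperimetry in Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous PPO algorithm of Zhao, Tang and Yao measures a policy update by the mean square root of the KL-divergence under the discounted occupation measure. We determine how much error in the local approximation of the performance this trust region allows, for bounded updates of the drift. The answer is isoperimetric. On the region of radius $\delta$, the error is at most of order $\delta/H(\delta)$, where $H$ measures the expansion of small sets under the occupation measure. The bound is dimension-free and needs neither reversibility nor stationarity. We prove a matching lower bound for every log-concave Langevin diffusion with Lipschitz drift in equilibrium. In particular, the worst-case error has order $\delta^{1+1/n}$ on the $n$-dimensional torus, $\delta/\sqrt{\log(1/\delta)}$ for Ornstein–Uhlenbeck dynamics, and $\delta$ under exponential tails. The same quantity gives the order of the smallest safe penalty constant.

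## 1 Introduction

Trust region and proximal policy optimization (TRPO/PPO, [15, 16]) are among the most widely used methods in reinforcement learning (RL). Following [10], they replace the performance $\eta(\hat\pi)$ of a new policy by a local approximation $L^\pi(\hat\pi)$, which can be estimated from trajectories of the current policy $\pi$. They then keep $\hat\pi$ in a region where the approximation is meant to be accurate.

Zhao, Tang and Yao [21] carried this scheme over to controlled diffusions. Their theorem bounds the approximation error through the supremum over states of the KL-divergence between the two policies. Their algorithm, CPPO, controls a much weaker quantity, $\mathbb E_\rho\sqrt{\mathrm{KL}}$, where $\rho$ is the normalized discounted occupation measure of $\pi$. They also compare it numerically with the usual statistic $\mathbb E_\rho\mathrm{KL}$. Placing the square root inside the expectation makes it cheap to change the policy on a small set of states. This raises two questions.

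**(Q1)** How large can $\eta(\hat\pi)-L^\pi(\hat\pi)$ be on the CPPO trust region $\{\mathbb E_\rho\sqrt{\mathrm{KL}}\le\delta\}$, and which feature of the dynamics decides this?

**(Q2)** What does $\mathbb E_\rho\sqrt{\mathrm{KL}}$ reveal about the error that $\mathbb E_\rho\mathrm{KL}$ does not?

**Main contributions.** One formula answers both questions. Suppose the update changes the drift by a bounded amount and leaves the volatility unchanged. If $\mathbb E_\rho\sqrt{\mathrm{KL}}\le\delta_1$ and $\mathbb E_\rho\mathrm{KL}\le\delta_2$, where $\delta_1^2\le\delta_2\le\delta_1$, then

$$|\eta(\hat\pi)-L^\pi(\hat\pi)|\ \lesssim\ \frac{\delta_2}{\beta\,\max\{\sqrt\beta,\ h(\delta_1^2/\delta_2)\}}.$$

Here $\beta$ is the discount rate, and $h(s)$ is the least ratio of boundary measure to mass among sets of $\rho$-mass at most $s/2$ (Theorem 2). For each log-concave Langevin diffusion in equilibrium, and each such pair $(\delta_1,\delta_2)$, this order is attained (Theorem 3). For (Q1) we obtain the following.

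| Dynamics under $\pi$, in equilibrium | Worst-case error as $\delta\to0$ |
|---|---|
| Brownian motion on $\mathbb T^n$ | $\delta^{1+1/n}$ |
| Ornstein–Uhlenbeck on $\mathbb R^n$, any $n$ | $\delta/\sqrt{\log(1/\delta)}$ |
| Langevin on $\mathbb R$ with exponential tails | $\delta$ |

On the torus, the critical power of the KL-divergence is $n/(n+1)$. This is the square root of CPPO when $n=1$, and it tends to the first power of TRPO as $n\to\infty$. We also show that the bound fails for controlled volatility and for unbounded updates. The main tool is a dimension-free gradient estimate for the resolvent (Theorem 1).

**Related works.** The exploratory formulation of continuous RL is due to [19], and the $q$-value to [9]. The performance-difference formula and the local approximation come from [21], and [8] extends the formula to unbounded models. CPPO, with its square-root statistic, reappears in [14].

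Three earlier error bounds are closest to ours. Theorem 5 of [21] involves $\sup_x\mathrm{KL}$, which the CPPO region does not control. For a finite horizon and state-independent volatility, [20] bounds the error by the square root of the mean KL-divergence. For bounded divergences this gives order $\sqrt\delta$ on the CPPO region. In discrete time, [1] gives order $\delta$ through the mean total variation, with a constant that diverges as the time step vanishes.

On the analytic side, estimating solutions with integrable data through their level sets is classical [18, 4]. Gradient bounds in terms of isocapacitary and isoperimetric functions appear in [2], and other links between gradient estimates and isoperimetry in [17]. We use the classical level-set estimate and the Bernstein–Bochner computation (see [3]). The slicing argument that joins them (Lemma 9), and the resulting estimate, are new to our knowledge. The lower bound borrows Ledoux's smoothing argument [12] and uses the concavity of the isoperimetric profile, a theorem of several authors recorded in [13].

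**Organization of the paper.** Section 2 sets up the problem and Section 3 states the main results. Section 4 treats the penalty constant and examples, and Section 5 concludes. Full proofs are in the appendices.

**Notation.** The state space $E$ is $\mathbb R^n$ or $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the matrix inner product. For $p<\infty$, $\|\cdot\|_p$ is the norm of $L^p(\rho)$, while $\|\cdot\|_\infty$ is the supremum norm. We put $t_+=\max\{t,0\}$.

## 2 Formulation and Preliminaries

**Continuous RL.** Averaging the drift and the covariance over the actions of a feedback policy $\pi$ gives the dynamics

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0\sim\mu,$$

with $\sigma$ symmetric [19, 21]. Its generator and resolvent are

$$\mathcal G=b\cdot\nabla+\tfrac12\sigma^2\circ\nabla^2,\qquad R_\lambda g(x)=\mathbb E_x\int_0^\infty e^{-\lambda t}g(X_t)\,dt.$$

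The discounted occupation measure $d^\pi_\mu$ is defined by $\langle d^\pi_\mu,g\rangle=\int R_\beta g\,d\mu$. Throughout, $\rho=\beta d^\pi_\mu$, which is a probability measure. A hat marks the corresponding objects for a second policy $\hat\pi$.

**Performance metric and local approximation.** Let $r^\pi(x)$ be the mean reward rate under $\pi$, including any regularizer. We assume that $r^\pi$ and $r^{\hat\pi}$ are bounded. Put $V=R_\beta r^\pi$ and $\eta(\pi)=\int V\,d\mu$, and define

$$f=r^{\hat\pi}+(\hat{\mathcal G}-\beta)V.$$

This is the $\hat\pi$-average of the $q$-value of $\pi$, plus the regularizer. The performance-difference formula and the local approximation of [21] read

$$\eta(\hat\pi)=\eta(\pi)+\langle d^{\hat\pi}_\mu,f\rangle,\qquad L^\pi(\hat\pi)=\eta(\pi)+\langle d^{\pi}_\mu,f\rangle.$$

We study the error $\mathcal E=\eta(\hat\pi)-L^\pi(\hat\pi)$.

**Trust regions.** Let $\mathrm{KL}(x)$ be the divergence between $\hat\pi(\cdot|x)$ and $\pi(\cdot|x)$, taken in either order, and set

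$$k(x)=\min\{1,\sqrt{\mathrm{KL}(x)}\}.$$

We call $(\delta_1,\delta_2)$ *admissible* if $\delta_1>0$ and $\delta_1^2\le\delta_2\le\delta_1$. The pair $(\mathbb E_\rho k,\mathbb E_\rho k^2)$ is admissible unless it is zero. On the CPPO region of radius $\delta\le1$, both moments are at most $\delta$.

**Assumption 1** (current policy). The coefficients $b,\sigma$ are Lipschitz and $\sigma\succeq I$. There are $C_b,C_\sigma\ge0$ with

$$(x-y)\cdot(b(x)-b(y))\le C_b|x-y|^2,\qquad \|\sigma(x)-\sigma(y)\|_F\le C_\sigma|x-y|,$$

and $\beta\ge2C_b+2C_\sigma^2$. On the torus, these conditions refer to the periodic extensions.

The normalization $\sigma\succeq I$ fixes the unit of length and does not affect $C_b$ or $C_\sigma$. The quantitative conditions are implied by the hypotheses of [21, Theorem 5]. The Lipschitz constant of $b$ enters none of our bounds.

**Assumption 2** (update). The two policies have the same volatility. For some $B,Q>0$, the change of drift $\xi=\hat b-b$ and the function $f$ satisfy

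$$|\xi|\le Bk,\qquad |f|\le Qk.$$

The policy $\hat\pi$ need only be measurable. Suppose, for example, that the volatility does not depend on the action and there is no regularizer. The $q$-value has mean zero under $\pi$. By Pinsker's inequality, we may then take $B$ and $Q$ to be uniform bounds on the oscillations, over actions, of the drift and the $q$-value.

With an entropy regularizer of weight $\gamma$,

$$f=\int(q-\gamma\log\pi)\,d(\hat\pi-\pi)-\gamma D_{\mathrm{KL}}(\hat\pi\|\pi).$$

So the condition on $f$ holds, with KL in this order, if $q-\gamma\log\pi$ and the divergence are bounded.

## 3 Main Results

Section 3.1 introduces the expansion of the occupation measure and states the gradient estimate. Section 3.2 derives the performance bound, and Section 3.3 shows that it is attained.

### 3.1 Expansion of the Occupation Measure

For a Borel set $A$ with open $\varepsilon$-neighborhood $A^\varepsilon$, let $\rho^+(A)=\liminf_{\varepsilon\downarrow0}\rho(A^\varepsilon\setminus A)/\varepsilon$.

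**Definition 1.** For $0<s\le1$, put

$$h(s)=\inf\Big\{\frac{\rho^+(A)}{\rho(A)}:0<\rho(A)\le\frac s2\Big\},\qquad H(s)=\max\{\sqrt\beta,h(s)\}.$$

Both functions are nonincreasing. One may think of $1/h(s)$ as the greatest thickness of a set of mass at most $s/2$.

**Theorem 1** (gradient estimate). *Under Assumption 1, for every bounded Borel function $g$ and every $s\in(0,1]$,*

$$\Big\|\Big(|\nabla R_\beta g|-\frac{32\,\|g\|_1}{s\,H(s)}\Big)_+\Big\|_2\le\frac{12\,\|g\|_2}{H(s)}.\tag{1}$$

*Proof sketch.* The full proof is in Appendix B.1. After smoothing $g$, let $v$ be its resolvent. The flux of $\nabla v$ through each level surface of $v$ is at most $2\|g\|_1$. Level surfaces therefore have small area inside the steep region $\{|\nabla v|>\theta\}$.

Any subset of this region can be cut along level surfaces into pieces of mass at most $s/2$, at little cost in boundary. So all subsets of the steep region expand, whatever their mass. This gives a Poincaré inequality for $(|\nabla v|-\theta)_+$. That function is also a subsolution, by Bernstein's computation, and the two facts together bound its norm. ∎

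### 3.2 Performance Bound

Set $\Gamma(s)=1$ if $88B\le H(s)$, and $\Gamma(s)=1+18B^2/\beta$ otherwise.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, with any initial law $\mu$. Let $(\delta_1,\delta_2)$ be admissible, with $\mathbb E_\rho k\le\delta_1$ and $\mathbb E_\rho k^2\le\delta_2$. Then, for $s=\delta_1^2/\delta_2$,*

$$|\eta(\hat\pi)-L^\pi(\hat\pi)|\le88\,\Gamma(s)\,\frac{BQ}{\beta}\,\frac{\delta_2}{H(s)}.\tag{2}$$

The proof is in Appendix B.2. Taking $\delta_1=\delta_2=\delta$ gives the upper bound for (Q1), of order $\delta/H(\delta)$.

For (Q2), suppose that $k$ is a positive constant on a set and zero elsewhere. Then $(\mathbb E_\rho k)^2/\mathbb E_\rho k^2$ is exactly the mass of that set. So the mean KL-divergence measures the size of an update, and the mean square root adds how concentrated it is. Knowing $\delta_2$ alone corresponds to $s=1$. Knowing $\delta_1$ as well replaces $H(1)$ by $H(s)$.

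### 3.3 Matching Lower Bound

Let $\mu=e^{-\psi}dx$ be a probability measure. On $\mathbb R^n$ we take $\psi$ convex and $C^2$ with bounded Hessian, and on $\mathbb T^n$ we take $\psi=0$. Consider actions $a=(a',a'')\in\mathbb R^n\times\mathbb R$ and the model

$$dX_t=\big(-\tfrac12\nabla\psi(X_t)+Ba'_t\big)dt+dW_t,\qquad\text{reward rate }Qa''_t,\tag{3}$$

without a regularizer. The policies are Gaussian, $\mathcal N(m(x),\frac12I)$ with $m=(m',m'')$, and $\pi$ has $m=0$. Then

$$\rho=\mu,\qquad V=0,\qquad \mathrm{KL}=|m|^2,\qquad \xi=Bm',\qquad f=Qm''.$$

Assumption 1 holds for every $\beta>0$, and Assumption 2 holds whenever $|m|\le1$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Take any model (3), any $\beta>0$ and any admissible $(\delta_1,\delta_2)$, and put $s=\delta_1^2/\delta_2$. Then some policy $\hat\pi$ with continuous mean $m$, $|m|\le1$, satisfies $\mathbb E_\rho\sqrt{\mathrm{KL}}\le\delta_1$, $\mathbb E_\rho\mathrm{KL}\le\delta_2$, and*

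$$L^\pi(\hat\pi)-\eta(\pi)\ge c\,\frac{\min\{B,H(s)\}\,Q}{\beta}\,\frac{\delta_2}{H(s)},\qquad\text{while}\qquad\eta(\hat\pi)<\eta(\pi).\tag{4}$$

The proof is in Appendix B.3. When $88B\le H(s)$, the bounds (2) and (4) agree up to an absolute factor, independent of $n$, $\psi$ and $\beta$. In every case they agree up to a factor depending only on $B^2/\beta$.

## 4 Algorithmic Consequences and Examples

### 4.1 The Penalty Constant of CPPO

CPPO increases the objective $L^\pi(\hat\pi)-C_{\rm penalty}\,\mathbb E_\rho\sqrt{\mathrm{KL}}$, and tunes $C_{\rm penalty}$ toward a target radius $\delta$.

**Corollary 4.** *Under Assumptions 1 and 2, if $\mathbb E_\rho\sqrt{\mathrm{KL}}\le\delta\le1$, then*

$$\eta(\hat\pi)\ge L^\pi(\hat\pi)-C(\delta)\,\mathbb E_\rho\sqrt{\mathrm{KL}},\qquad C(\delta)=\frac{88\,\Gamma(\delta)BQ}{\beta H(\delta)}.$$

*Hence, for $C_{\rm penalty}\ge C(\delta)$, an update in this region that raises the CPPO objective also raises $\eta$. In model (3) with $B\le H(\delta)$, this conclusion fails for every $C_{\rm penalty}<cBQ/(\beta H(\delta))$.*

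*Proof.* If $\mathbb E_\rho k>0$, apply Theorem 2 with $\delta_1=\delta_2=\mathbb E_\rho k$, and use that $\Gamma/H$ is nondecreasing. If $\mathbb E_\rho k=0$, let $\delta_1=\delta_2\downarrow0$. The last claim is Theorem 3 with $\delta_1=\delta_2=\delta$. ∎

In model (3), the penalty constant can therefore safely tend to zero with the radius if and only if $h(\delta)\to\infty$.

### 4.2 Examples

**Compact state space.** On the torus, the dimension sets the exponent.

**Corollary 5.** *Let $E=\mathbb T^n$. Suppose Assumptions 1 and 2 hold and the density of $\rho$ lies in $[1/M,M]$. With $(\delta_1,\delta_2)$ as in Theorem 2,*

$$|\mathcal E|\le C\,\delta_1^{2/n}\,\delta_2^{1-1/n}.\tag{5}$$

*Moreover, for every $\alpha>n/(n+1)$,*

$$|\mathcal E|\le C\,\big(\mathbb E_\rho\mathrm{KL}^\alpha\big)^{1/\alpha}.\tag{6}$$

*The constants depend only on $n,M,\beta,B,Q$ and $\alpha$. In model (3) on $\mathbb T^n$, the order in (5) is attained, and (6) fails for every $0<\alpha<n/(n+1)$.*

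For $n=1$, inequality (5) bounds the error by the square of the CPPO statistic.

**Mean-reverting dynamics.** Take $\psi=|x|^2/2+\text{const}$ in (3). The Gaussian isoperimetric inequality (see [3]) gives $h(s)\asymp\sqrt{\log(2/s)}$, with absolute constants. The worst-case error on the CPPO region thus has order $\delta/\sqrt{\log(1/\delta)}$ as $\delta\to0$, uniformly in $n$.

**Exponential tails.** Take $\psi=\sqrt{1+x^2}+\text{const}$ on $\mathbb R$. Since $|\psi'|\le1$, half-lines show that $h\le1$. The worst-case error has order $\delta$, and a safe penalty constant must stay bounded away from zero.

**Limits of the bound.** The equal volatilities and the cap at $1$ in Assumption 2 are both needed.

**Proposition 6.** *Let the dynamics under $\pi$ be Brownian motion on $\mathbb T^n$, with $\mu$ uniform.*

*(i) There is a model with four actions and controlled volatility in which every CPPO region of radius $\delta\le1$ contains a policy with $\mathcal E\ge c(n,\beta)\,\delta$, where $c(n,\beta)>0$.*

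*(ii) If $n\ge2$ and all smooth means $m$ are allowed in (3), then $\sup\mathcal E=\infty$ on every CPPO region of positive radius.*

Corollary 5 and Proposition 6 are proved in Appendix C.

## 5 Conclusion and Further Works

For bounded updates of the drift, the accuracy of the local approximation on the CPPO region is governed by the isoperimetry of the occupation measure. In the log-concave equilibrium case, this description is exact up to constants.

Two problems remain. The upper bound keeps a lower bound on $\beta$ like the one in [21], and we do not know the right statement below that threshold. Also, the lower bound uses reversibility, and strong transport may make the error smaller than the expansion of $\rho$ predicts. Our results do not cover the two numerical examples of [21], whose coefficients fall outside our assumptions.

## Appendix A. Well-Posedness and Standard Facts

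Assumption 1 is in force. Write $\mathcal W=\bigcap_{p<\infty}W^{2,p}_{\rm loc}(E)$.

**(F1) Regularity** ([7, Chapter 9], [11, Chapter 2]). The measure $\rho$ is absolutely continuous, and Itô's formula holds for functions in $\mathcal W$. For bounded Borel $g$ and $\lambda>0$, the function $R_\lambda g$ is the unique bounded solution in $\mathcal W$ of $(\lambda-\mathcal G)y=g$.

The same holds for $\hat{\mathcal G}=\mathcal G+\xi\cdot\nabla$ with $\xi$ bounded and Borel. Its diffusion is well defined by Girsanov's theorem.

If $g$ is Lipschitz, then $R_\lambda g\in W^{3,p}_{\rm loc}$ for all $p<\infty$, so $R_\lambda g$ is $C^2$.

**(F2) Gradient bound.** If $\lambda>0$ and $\lambda\ge2C_b+2C_\sigma^2$, then

$$\|\nabla R_\lambda g\|_\infty\le3\lambda^{-1/2}\|g\|_\infty.$$

Indeed, for smooth coefficients the derivative flow $J_t$ in a unit direction $e$ satisfies $\mathbb E|J_t|^2\le \exp((2C_b+C_\sigma^2)t)\le \exp(\lambda t)$. The Bismut–Elworthy–Li formula [6] states that

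$$\partial_e\,\mathbb E_xg(X_t)=\frac1t\,\mathbb E_x\Big[g(X_t)\int_0^t\sigma(X_\tau)^{-1}J_\tau\cdot dW_\tau\Big].$$

So $x\mapsto\mathbb E_xg(X_t)$ has Lipschitz constant at most $t^{-1/2}\exp(\lambda t/2)\|g\|_\infty$. Mollifying the coefficients preserves Assumption 1, so this bound extends to Lipschitz coefficients and continuous $g$. It is a total variation bound on transition laws, and hence covers Borel $g$. Finally, $\int_0^\infty t^{-1/2}\exp(-\lambda t/2)\,dt\le3\lambda^{-1/2}$.

**(F3) Co-area inequality** ([5]; see also [13, Section 2]). For locally Lipschitz $\varphi$,

$$\int|\nabla\varphi|\,d\rho\ge\int_{\mathbb R}\rho^+(\varphi>t)\,dt.$$

In particular, $h(s)\|\varphi\|_1\le\|\nabla\varphi\|_1$ if $\varphi\ge0$ and $\rho(\varphi>0)\le s/2$.

**(F4) Concavity of the profile** ([13, Theorem 1.8]). For the measures in Section 3.3, the function $\mathcal I(t)=\inf\{\rho^+(A):\rho(A)=t\}$ is positive and concave on $(0,1)$. On the circle it is constant.

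## Appendix B. Proofs of Main Results (in §3)

### B.1 Proof of Theorem 1

The first lemma replaces integration by parts, so that no reversibility or stationarity is needed.

**Lemma 7.** *Let $F\in\mathcal W$ be bounded and nonnegative. Suppose $(\beta-\mathcal G)F\le G_1-G_2$ a.e., with $G_1$ bounded and $G_2\ge0$. Then $\int G_2\,d\rho\le\int G_1\,d\rho$.*

*Proof.* Let $T_j$ be the minimum of $j$ and the exit time from the ball of radius $j$. On the torus, take $T_j=j$. Itô's formula and $F(X_0)\ge0$ give

$$\mathbb E\int_0^{T_j}e^{-\beta t}G_2(X_t)\,dt\le\mathbb E\int_0^{T_j}e^{-\beta t}G_1(X_t)\,dt+\|F\|_\infty\,\mathbb Ee^{-\beta T_j}.$$

Let $j\to\infty$. ∎

We will combine this with a chain rule. Let $\Phi$ be convex, $C^{1,1}$ and piecewise $C^2$, with $\Phi(0)=0$. Since $\Phi(y)\le y\Phi'(y)$ and $\sigma\succeq I$, every $y\in\mathcal W$ satisfies

$$(\beta-\mathcal G)\Phi(y)\le\Phi'(y)(\beta-\mathcal G)y-\tfrac12\Phi''(y)|\nabla y|^2\quad\text{a.e.}\tag{7}$$

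**Lemma 8.** *Let $g$ be bounded and Borel, and let $\lambda\ge0$.*

*(a) $\lambda\|R_{\beta+\lambda}g\|_1\le\|g\|_1$.*

*(b) $\|\nabla R_{\beta+\lambda}g\|_2\le(\beta+2\lambda)^{-1/2}\|g\|_2$.*

*(c) For $v=R_\beta g$ and every Borel function $\omega\ge0$ on $\mathbb R$,*

$$\int\omega(v)|\nabla v|^2\,d\rho\le2\|g\|_1\int_{\mathbb R}\omega(t)\,dt.$$

*Proof.* (a) Apply Lemma 7 to $F=R_{\beta+\lambda}|g|$, for which $(\beta-\mathcal G)F=|g|-\lambda F$.

(b) For $y=R_{\beta+\lambda}g$,

$$(\beta-\mathcal G)y^2=2yg-(\beta+2\lambda)y^2-|\sigma\nabla y|^2\le\frac{g^2}{\beta+2\lambda}-|\nabla y|^2.$$

Apply Lemma 7 to $y^2$.

(c) The claim compares two Radon measures on $\mathbb R$, so we may take $\omega$ continuous with compact support. Define $\Phi$ by $\Phi''=\omega$ and $\Phi(0)=\Phi'(0)=0$. Then $\Phi\ge0$ and $|\Phi'|\le\int\omega$. Apply (7) and Lemma 7 to $\Phi(v)$. ∎

The next lemma places no restriction on the mass of the support of $\varphi$.

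**Lemma 9** (steep regions expand). *Let $v\in C^1(E)$ and $\Lambda>0$ satisfy*

$$\int\omega(v)|\nabla v|^2\,d\rho\le\Lambda\int_{\mathbb R}\omega(t)\,dt\quad\text{for all Borel }\omega\ge0.\tag{8}$$

*Suppose $h=h(s)>0$, and put $\theta=16\Lambda/(sh)$. If $\varphi\ge0$ is bounded, locally Lipschitz and zero on $\{|\nabla v|\le\theta\}$, then*

$$\frac h2\,\|\varphi\|_1\le\|\nabla\varphi\|_1.$$

*Proof.* Let $A=\{\varphi>0\}$ and $\Psi(t)=\rho(A\cap\{v\le t\})$. Since $|\nabla v|>\theta$ on $A$, inequality (8) shows that $\Psi$ is Lipschitz. Set $\zeta=2\Psi(v)/s$. Continuity of $\Psi$ gives

$$\rho(A\cap\{\zeta\in J\})\le s/2\quad\text{for every interval }J\text{ of length }1.\tag{9}$$

On the open set $A$ we have $\nabla v\ne0$, so $|\nabla\zeta|=2\Psi'(v)|\nabla v|/s$ a.e. there. Using (8) with $\omega=\Psi'$,

$$\int_A|\nabla\zeta|\,d\rho\le\frac2{s\theta}\int\Psi'(v)|\nabla v|^2\,d\rho\le\frac{2\Lambda}{s\theta}\rho(A)=\frac h8\rho(A).\tag{10}$$

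Consider the functions $\chi_j(t)=(1-|2t-j|)_+$ for $j\in\mathbb Z$. They sum to $1$, each is supported on an interval of length $1$, and $\sum_j|\nabla\chi_j(\zeta)|\le4|\nabla\zeta|$ a.e. By (9), fact (F3) applies to each $\varphi\chi_j(\zeta)$. Summing over $j$ and using (10), we obtain

$$h\|\varphi\|_1\le\|\nabla\varphi\|_1+4\int\varphi|\nabla\zeta|\,d\rho\le\|\nabla\varphi\|_1+\frac h2\|\varphi\|_\infty\,\rho(\varphi>0).\tag{11}$$

Each layer $\varphi_i=\min\{(\varphi-i\varepsilon)_+,\varepsilon\}$, $i\ge0$, satisfies the hypotheses of the lemma, so (11) applies to it. Moreover,

$$\sum_i\varphi_i=\varphi,\qquad\sum_i|\nabla\varphi_i|=|\nabla\varphi|\ \text{ a.e.},\qquad\sum_i\varepsilon\,\rho(\varphi>i\varepsilon)\le\|\varphi\|_1+\varepsilon.$$

Summing over $i$ gives $h\|\varphi\|_1\le\|\nabla\varphi\|_1+\frac h2(\|\varphi\|_1+\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

**Lemma 10.** *Let $G$ be bounded and Lipschitz, let $v=R_\beta G$, and let $\theta>0$. Then $z=(|\nabla v|-\theta)_+$ satisfies*

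$$\|\nabla z\|_2^2\le4\|z\|_2\|\nabla G\|_2.$$

*Proof.* Put $w=|\nabla v|$, $Y=w^2$ and $D=(\nabla^2v)\sigma$. By (F1) and (F2), $Y$ is bounded and belongs to $\mathcal W$. Differentiating $\mathcal Gv=\beta v-G$ gives, a.e.,

$$\mathcal GY=2\beta Y-2\nabla v\cdot\nabla G-2\sum_i\partial_iv\,(\partial_ib\cdot\nabla v)-2\sum_i\partial_iv\,(\partial_i\sigma\circ D)+\|D\|_F^2.$$

The third term is at least $-2C_bY$. The fourth is at least

$$-2C_\sigma w\|D\|_F\ge-2C_\sigma^2Y-\tfrac12\|D\|_F^2.$$

Also $\|D\|_F\ge\|\nabla^2v\|_F\ge|\nabla w|$. Since $\beta\ge2C_b+2C_\sigma^2$, it follows that

$$(\beta-\mathcal G)Y\le2w|\nabla G|-\tfrac12|\nabla w|^2.$$

Now take $\Phi(Y)=(\sqrt Y-\theta)_+^2=z^2$. On $\{w>\theta\}$ we have $\Phi'(Y)=1-\theta/w$ and $\frac12\Phi''(Y)|\nabla Y|^2=(\theta/w)|\nabla w|^2$. On this set, (7) gives

$$(\beta-\mathcal G)z^2\le2z|\nabla G|-\Big[\frac12\Big(1-\frac\theta w\Big)+\frac\theta w\Big]|\nabla z|^2\le2z|\nabla G|-\tfrac12|\nabla z|^2.$$

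The two outer expressions vanish a.e. on the complement. Apply Lemma 7 and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1.* If $H(s)=\sqrt\beta$ or $\|g\|_1=0$, Lemma 8(b) with $\lambda=0$ suffices. Otherwise write $h=h(s)=H(s)$, and set

$$\lambda=h^2/64,\qquad y=R_{\beta+\lambda}g,\qquad v=R_\beta(\lambda y).$$

The resolvent identity gives $R_\beta g=y+v$. The function $y$ is Lipschitz by (F2), so $v$ is $C^2$ with bounded gradient.

By Lemma 8(a) and (c), $v$ satisfies (8) with $\Lambda=2\|g\|_1$. Put $\theta=32\|g\|_1/(sh)$ and $z=(|\nabla v|-\theta)_+$. Lemma 9 applied to $z^2$, followed by Cauchy–Schwarz, gives $\|z\|_2\le(4/h)\|\nabla z\|_2$. Lemma 10 with $G=\lambda y$ then gives

$$\|z\|_2^2\le\frac{64\lambda}{h^2}\|z\|_2\|\nabla y\|_2,\qquad\text{so}\qquad\|z\|_2\le\|\nabla y\|_2.$$

Finally, $(|\nabla R_\beta g|-\theta)_+\le|\nabla y|+z$, and $\|\nabla y\|_2\le\sqrt{32}\,\|g\|_2/h$ by Lemma 8(b). Since $2\sqrt{32}<12$, inequality (1) follows. ∎

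### B.2 Proof of Theorem 2

*Step 1: a formula for the error.* Let $u=\hat V-V$. By (F1), $u=\hat R_\beta f$, so $\|u\|_\infty\le Q/\beta$.

Take $\lambda=\beta+36B^2$. By (F2), the operator $T=\xi\cdot\nabla R_\lambda$ has norm at most $1/2$ on bounded functions. The uniqueness in (F1) gives $\hat R_\lambda=R_\lambda(1-T)^{-1}$. Since $u=\hat R_\lambda(f+(\lambda-\beta)u)$,

$$B\|\nabla u\|_\infty\le\frac{6B}{\sqrt\lambda}\cdot\frac{\lambda Q}\beta\le\frac{\lambda Q}\beta.$$

Define $g=(\beta-\mathcal G)u=f+\xi\cdot\nabla u$. Then

$$|g|\le Qk+Bk|\nabla u|\le2(1+18B^2/\beta)\,Qk,\tag{12}$$

and $u=R_\beta g$. Hence $\eta(\hat\pi)-\eta(\pi)=\int u\,d\mu=\beta^{-1}\int g\,d\rho$. Subtracting $\beta^{-1}\int f\,d\rho$ yields

$$\mathcal E=\frac1\beta\int\xi\cdot\nabla u\,d\rho.\tag{13}$$

*Step 2: applying the gradient estimate.* Write $H=H(s)$ and

$$N=\max\big\{\|g\|_1/\delta_1,\ \|g\|_2/\sqrt{\delta_2}\big\}<\infty.$$

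Since $\delta_1/s=\delta_2/\delta_1$, Theorem 1 gives a function $Z\ge0$ with

$$|\nabla u|\le\frac{32N}H\,\frac{\delta_2}{\delta_1}+Z,\qquad\|Z\|_2\le\frac{12N\sqrt{\delta_2}}H.$$

Using $\|k\|_1\le\delta_1$, $\|k\|_2\le\sqrt{\delta_2}$, $k\le1$ and $\delta_2\le\delta_1$, we get

$$\|k\nabla u\|_1\le\frac{44N\delta_2}H,\qquad\|k\nabla u\|_2\le\frac{44N\sqrt{\delta_2}}H.\tag{14}$$

The first inequality in (12) now gives $N\le Q+44BN/H$. If $88B\le H$, this implies $N\le2Q$. Otherwise we use the second inequality in (12). In both cases $N\le2\Gamma(s)Q$. By (13) and (14),

$$|\mathcal E|\le\frac B\beta\|k\nabla u\|_1\le\frac{88\,\Gamma(s)BQ\,\delta_2}{\beta H}.\qquad∎$$

### B.3 Proof of Theorem 3

Write $h=h(s)$ and $H=H(s)$. We first construct the value function of $\hat\pi$, and then read off the policy from it.

*Step 1: smoothing a nearly optimal set.* By (F4), $\mathcal I(t)/t$ is nonincreasing and $\mathcal I(t)/(1-t)$ is nondecreasing. Therefore $\mathcal I(s/2)=hs/2>0$ and

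$$\mathcal I(t)\ge hs/4\quad\text{for }s/4\le t\le3s/4.\tag{15}$$

Choose $A$ with $\rho(A)=s/2$ and $\rho^+(A)<hs$. For a suitable small $\ell>0$, the function $\varphi=(1-\operatorname{dist}(\cdot,A)/\ell)_+$ satisfies

$$\|\nabla\varphi\|_1\le hs,\qquad\|\varphi-\mathbf 1_A\|_1\le s/32.$$

Set $\lambda=(48h)^2$ and $U=\lambda R_\lambda\varphi$, which is $C^2$. Here $C_b=C_\sigma=0$, so (F2) applies and

$$0\le U\le1,\qquad|\nabla U|\le144h,\qquad|\mathcal GU|=\lambda|U-\varphi|\le(48h)^2.\tag{16}$$

For $|g|\le1$, symmetry of $R_\lambda$ in $L^2(\rho)$ and integration by parts give

$$\int g(\varphi-U)\,d\rho=-\int\varphi\,\mathcal GR_\lambda g\,d\rho=\frac12\int\nabla\varphi\cdot\nabla R_\lambda g\,d\rho\le\frac{3hs}{2\sqrt\lambda}=\frac s{32}.$$

All the factors are bounded, so a cutoff justifies the integration by parts. It follows that $\|U-\mathbf 1_A\|_1\le s/16$.

For $t\in[1/4,3/4]$, Markov's inequality shows that $\{U>t\}$ differs from $A$ by mass at most $s/4$. In particular, $S=\{U>1/4\}$ has $\rho(S)\le s$. Apply (F3) to the truncations of $U$ and use (15):

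$$\int_{\{t_1<U<t_2\}}|\nabla U|\,d\rho\ge\frac{hs}4(t_2-t_1)\quad\text{for }\tfrac14\le t_1<t_2\le\tfrac34.\tag{17}$$

*Step 2: oscillation at frequency $H$.* Fix $\chi\in C_c^\infty(1/4,3/4)$ with $\chi=1$ on $[3/8,5/8]$. Put $\kappa=H/h\ge1$ and

$$\Theta(t)=\chi(t)\cos(26\kappa t+\tau),\qquad u_0=H^{-2}\Theta(U).$$

Shifting $\tau$ by half a period changes the sign of $u_0$. We can therefore choose $\tau$ so that $\int u_0\,d\mu=0$.

We have $\mathcal G\Theta(U)=\Theta'(U)\mathcal GU+\frac12\Theta''(U)|\nabla U|^2$ and $\beta\le H^2$. By (16), there is an absolute constant $C_0$ such that

$$H|\nabla u_0|\le C_0\mathbf 1_S,\qquad|(\beta-\mathcal G)u_0|\le C_0\mathbf 1_S.\tag{18}$$

The interval $[3/8,5/8]$ contains at least $\lfloor\kappa\rfloor$ full periods of the cosine, so $\int|\Theta'|\ge4\lfloor\kappa\rfloor\ge2\kappa$. By (17) and then Cauchy–Schwarz on $S$,

$$\|\nabla u_0\|_1\ge\frac s{2H},\qquad\|\nabla u_0\|_2^2\ge\frac s{4H^2}.\tag{19}$$

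*Step 3: the policy.* Let $\varepsilon=\delta_2/\delta_1\le1$ and $B'=\min\{B,H\}$. Define

$$u=\frac{\varepsilon Q}{4C_0}u_0,\qquad\xi=-\frac{\varepsilon B'H}{2C_0}\nabla u_0,\qquad f=(\beta-\mathcal G)u-\xi\cdot\nabla u,$$

and take $m=(\xi/B,\,f/Q)$. This mean is continuous. By (18), each of its two components has norm at most $\frac\varepsilon2\mathbf 1_S$. Thus

$$|m|\le\frac\varepsilon{\sqrt2}\mathbf 1_S,\qquad\mathbb E_\rho|m|\le\frac{\varepsilon s}{\sqrt2}=\frac{\delta_1}{\sqrt2},\qquad\mathbb E_\rho|m|^2\le\frac{\varepsilon^2s}2=\frac{\delta_2}2.\tag{20}$$

By construction $(\beta-\hat{\mathcal G})u=f$. So $\hat V=u$ and $\eta(\hat\pi)=\int u\,d\mu=0=\eta(\pi)$. By (13) and (19),

$$L^\pi(\hat\pi)-\eta(\pi)=-\mathcal E=\frac{\varepsilon^2B'QH}{8C_0^2\beta}\|\nabla u_0\|_2^2\ge\frac{B'Q\,\delta_2}{32C_0^2\,\beta H}.$$

Finally, subtract a small constant $t>0$ from $m''$. Both $\eta(\hat\pi)$ and $L^\pi(\hat\pi)$ decrease by $Qt/\beta$, and the slack in (20) preserves the constraints. This proves (4) with $c=1/(64C_0^2)$. ∎

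## Appendix C. Proofs for the Examples (in §4)

### C.1 Proof of Corollary 5

If $\rho(A)\le1/2$, the complement of $A$ has volume at least $1/(2M)$. The isoperimetric inequality on the torus then gives $\rho^+(A)\ge c(n,M)\rho(A)^{1-1/n}$. Hence $H(s)\ge c(n,M)s^{-1/n}$, and Theorem 2 gives (5).

For (6), let $E_j=\{2^{-j-1}<k\le2^{-j}\}$ and $\rho_j=\rho(E_j)$ for $j\ge0$. The function $g$ in (12) satisfies $|g|\le C2^{-j}$ on $E_j$. Theorem 1 with $s=\sqrt{\rho_i\rho_j}$ gives

$$\int_{E_i}|\nabla R_\beta(g\mathbf 1_{E_j})|\,d\rho\le C2^{-j}(\rho_i\rho_j)^{(n+1)/(2n)}.$$

If $\rho_i\rho_j=0$, the left side vanishes, by Lemma 8(b) in the case $\rho_j=0$.

The series $g=\sum_jg\mathbf 1_{E_j}$ converges uniformly, so (13) and (F2) imply

$$|\mathcal E|\le C\Big(\sum_j2^{-j}\rho_j^{(n+1)/(2n)}\Big)^2.$$

By Markov's inequality, $\rho_j\le\min\{1,(2^{j+1}\|k\|_{2\alpha})^{2\alpha}\}$. Split the sum where $2^{-j}$ crosses $\|k\|_{2\alpha}$. Since $\alpha(n+1)/n>1$, both parts are bounded by geometric series with sum at most $C\|k\|_{2\alpha}$. This proves (6).

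In model (3) on the torus, cubes show that $H(s)\le Cs^{-1/n}$. So Theorem 3 attains the order in (5). For $\delta_1=\delta_2=\delta$, the policy in (20) has $|\mathcal E|\ge c\,\delta^{1+1/n}$ and $(\mathbb E_\rho\mathrm{KL}^\alpha)^{1/\alpha}\le\delta^{1/\alpha}$. Letting $\delta\to0$ rules out (6) for $\alpha<n/(n+1)$. ∎

### C.2 Proof of Proposition 6

(i) Take actions $(a',a'')\in\{-1,1\}^2$, zero drift, covariance $(1+a'/2)I$ and reward rate $a''$. Let $\pi$ be uniform, so that $V=0$.

Fix a nonzero $\chi\in C_c^\infty((0,1)^n)$ with $|\Delta\chi|\le1/2$ and $\beta|\chi|\le1/8$. For $\ell=\delta^{1/n}$, put

$$u(x)=\ell^2\chi(x/\ell),\qquad m'=\Delta u,\qquad m''=\beta u-\tfrac12(1+m'/2)\Delta u.$$

Then $|m'|,|m''|\le1/2$. Let $\hat\pi$ draw $a'$ and $a''$ independently with these means.

In either order, $\mathrm{KL}\le(m')^2+(m'')^2\le1$, and KL vanishes outside a cube of volume $\delta$. So $\hat\pi$ lies in the CPPO region. Its value function is $u$, and

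$$\mathcal E=\int u\,dx-\frac1\beta\int m''\,dx=\frac1{4\beta}\int(\Delta u)^2dx=\frac\delta{4\beta}\int(\Delta\chi)^2dx.$$

(ii) Fix $K>1$. Choose a smooth $\omega_0:\mathbb R^n\to[1,K]$ that equals $K$ on the unit ball and $1$ outside the ball of radius $2$. For small $\ell$, regard $\omega(x)=\omega_0(x/\ell)$ as a function on the torus.

Set $Bm'=\frac12\nabla\log\omega$. Let $m''\ge0$ be smooth, supported in the ball of radius $\ell$, with integral $\delta/2$. Since $\int|m'|\,dx=O(\ell^{n-1})$ and $n\ge2$, this policy lies in the CPPO region of radius $\delta$ for small $\ell$.

Its occupation density $d$ solves $\beta d-\frac12\operatorname{div}(\omega\nabla(d/\omega))=1$. Writing $\beta d=\omega(1-y)$, we find

$$\beta\omega y-\tfrac12\operatorname{div}(\omega\nabla y)=\beta(\omega-1).$$

Testing against $y$ gives $\|y\|_2\le\|\omega-1\|_2$. The local boundedness estimate [7, Theorem 8.17] then gives

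$$\|y\|_\infty\le C(n,K,\beta)\,\|\omega-1\|_n\longrightarrow0\quad\text{as }\ell\to0.$$

Since $\omega=K$ on the support of $m''$,

$$\mathcal E=\frac Q\beta\int m''(\beta d-1)\,dx\longrightarrow\frac{Q(K-1)\delta}{2\beta}.$$

As $K$ is arbitrary, the supremum is infinite. ∎
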